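\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{claim}[theo]{Claim}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Restricted invertibility near every hyperplane]{On restricted invertibility near every hyperplane for random matrices: a corrected bound with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $p$ independent uniform unit vectors in $\R^n$. A theorem of Chr\'etien states that, with high probability, every hyperplane through the origin has a large well conditioned subfamily within distance $80\log(p)/p$. We show that this statement is false: a factor $\sqrt n$ is missing. We then prove the bound $11\sqrt n\log(p)/p$ by elementary union bounds, with a smaller failure probability and, when $p\ge n$, for larger subfamilies. For $p\ge n^3$, the corrected bound is optimal up to an absolute constant.
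\end{abstract}

\maketitle

\section{Introduction}

Consider a matrix $X\in\R^{n\times p}$ with columns $X_1,\ldots,X_p$, an integer $s\ge1$ and a number $\rho_-\in(0,1)$. Write $X_I$ for the submatrix with columns indexed by $I$, and $\mathcal S_{s,\rho_-}$ for the collection of sets $I$ such that $|I|=s$ and $\sigma_{\min}(X_I)\ge\rho_-$. This note concerns Chr\'etien's index
\[
\gamma_{s,\rho_-}(X)=\sup_{\|v\|_2\le1}\ \inf_{I\in\mathcal S_{s,\rho_-}}\|X_I^tv\|_\infty ,
\]
where $\inf\emptyset=+\infty$. The index is at most $t$ when every hyperplane through the origin has $s$ well conditioned columns within distance $t$. By homogeneity, only unit vectors $v$ matter. Throughout, the columns of $X$ are independent and uniform on the unit sphere of $\R^n$.

\subsection{Restricted invertibility under an orthogonality constraint}

Bourgain and Tzafriri \cite{BT} proved that a square matrix with unit columns and bounded norm has a well invertible submatrix containing a fixed proportion of its columns. Spielman and Srivastava \cite{SS} later gave an elementary constructive proof. Motivated by the LASSO, Chr\'etien asked that the selected columns also be nearly orthogonal to a prescribed vector. His main statement \cite[Theorem 1.3]{C}, which also appears in \cite[Proposition 2.2]{CL}, is the following once its numerical constants are evaluated.

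\begin{claim}[\cite{C}]\label{claim}
Let $n\ge6$, $p\ge11$, $\rho_-,\epsilon\in(0,1)$ and $C_\kappa>0$. Put
\begin{align*}
K_\epsilon&=\frac{\sqrt{2\pi}}6\Big((1+C_\kappa)\log\Big(1+\frac2\epsilon\Big)+C_\kappa+\log\frac{C_\kappa}4\Big),\\
\kappa&=\max\Big\{e^2,\ \frac{4e^3}{(1-\rho_-)^2}\Big(\frac{(1+K_\epsilon)(1+C_\kappa)}{c(1-\epsilon)^4}\Big)^2\log^2(p)\log(C_\kappa n)\Big\},
\end{align*}
and suppose that
\begin{equation}\label{old}
\frac{\max\{\kappa s,648\}}{C_\kappa}\le n\le\min\Big\{\frac{p^2}{\log^2(p)},\ \frac{e^{(1-\rho_-)p/\sqrt2}}{C_\kappa}\Big\}.
\end{equation}
Then $\gamma_{s,\rho_-}(X)\le80\log(p)/p$ with probability at least $1-\frac{5n}{p\log(p)^{n-1}}-9p^{-n}$.
\end{claim}

Here $c>0$ is an absolute constant such that $\bP(|\la X_1,v\ra|\ge u)\le2e^{-cnu^2}$ for all unit $v$ and all $u\ge0$.

\emph{Claim \ref{claim} is false, so it cannot be proved as stated.} Take $\rho_-=\epsilon=1/2$, $C_\kappa=1$, $p=n^3$ and $s=\lceil n^{3/4}\rceil$. Then $\kappa=O(\log^3 n)$, so \eqref{old} holds for large $n$. Fix a unit vector $v$. The conclusion requires at least $s$ columns with $|\la X_j,v\ra|\le80\log(p)/p$. By Lemma \ref{slab} below, the expected number of such columns is at most $80\sqrt n\log(p)$. Markov's inequality gives
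\[
\bP\Big(\gamma_{s,\rho_-}(X)\le80\,\frac{\log(p)}p\Big)\le\frac{240\log(n)}{n^{1/4}}\longrightarrow0,
\]
whereas the claimed probability tends to $1$.

The factor is lost in \cite[Section 2.2]{C}. There the ratio $\Gamma(\frac n2)/\Gamma(\frac{n-1}2)$, which is asymptotic to $\sqrt{n/2}$, is bounded below by a quantity of order $n$. Restoring the factor does not repair that proof, because it also uses the coherence bound $p^{-2}/2$ of \cite[(2.11)]{C}, while inner products between columns are typically of order $n^{-1/2}$.

\subsection{Main results}

The following theorem replaces Claim \ref{claim}.

\begin{theo}\label{main}
Let $n\ge6$, $p\ge11$, $\rho_-\in(0,1)$ and
\begin{equation}\label{hyp}
1\le s\le\frac{(1-\rho_-)^2\min\{n,p\}}{200\log(p)}.
\end{equation}
Then, with probability at least $1-2p^{-n}$,
\begin{equation}\label{bound}
\gamma_{s,\rho_-}(X)\le11\,\frac{\sqrt n\,\log(p)}p .
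\end{equation}
\end{theo}

For $p\ge n$ and fixed $\rho_-,\epsilon,C_\kappa$, the range \eqref{hyp} exceeds that of \cite[Corollary 1.4]{C} by a factor of order $\log(p)\log(n)$. In the parameters of \cite{C}, the theorem yields the following.

\begin{cor}\label{cor}
Assume the hypotheses of Claim \ref{claim}. Assume also that $K_\epsilon\ge0$ and, if $p<n$, that $\kappa s\le p$. Then \eqref{bound} holds with probability at least $1-2p^{-n}$.
\end{cor}

\begin{proof}
Integrating the tail bound that defines $c$ gives $1/n=\bE\la X_1,v\ra^2\le2/(cn)$, so $c\le2$. Since $\log(p)\ge2$, $\log(C_\kappa n)\ge6$ and $12e^3\ge200$, we get
\[
\frac{200\,s\log(p)}{(1-\rho_-)^2}\le\frac{\kappa s}{1+C_\kappa}\le\min\{n,p\},
\]
which is \eqref{hyp}.
\end{proof}

Both extra conditions are used tacitly in \cite{C}, where $\kappa s$ of the $p$ columns are selected and $6K_\epsilon/\sqrt{2\pi}$ is bounded by $K_\epsilon\log(p)$. Appendix \ref{side} shows that neither can be deleted. Nor can the order of \eqref{bound} be improved, even for $s=1$.

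\begin{prop}\label{lower}
Let $n\ge6$ and $p\ge n^3$. With probability at least $1-p^{-1/12}$, for all $s\ge1$ and $\rho_-\in(0,1)$,
\[
\gamma_{s,\rho_-}(X)\ge\frac1{50}\,\frac{\sqrt n\,\log(p)}p .
\]
\end{prop}

This proposition is proved in Appendix \ref{app} and is not needed for Theorem \ref{main}.

The plan of our proof comes from \cite{C}: collect a set of columns nearly orthogonal to $v$, then extract a well conditioned subset. The main simplification is in the extraction. We cut the set into disjoint blocks, which are independent for any fixed set. The chance that all blocks fail is then small enough for a union bound over every possible set. This replaces the coherence and norm estimates, the Poissonization, the decoupling and the random submatrix inequality used in \cite{C}.

For $s=1$, the problem is to cover the sphere by random zones. This was done with a net and a union bound by Frankl, Nagy and Nasz\'odi \cite{FNN} for $n=3$. Bezdek, Fodor, V\'igh and Zarn\'ocz \cite[Theorem 3]{BFVZ} treated every fixed $n$ and large $p$, and their half-width $(\sqrt{2\pi n}+1)\log(p)/p$ already has the order of \eqref{bound}. Section \ref{outer} is a nonasymptotic multiple covering version of that argument. The estimate for a single block is the usual net argument for Gaussian matrices, as presented in \cite{V}.

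\section{Proof of Theorem \ref{main}}

We use three textbook facts.
\begin{itemize}
\item[(a)] For $\delta>0$, the unit sphere of $\R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points \cite[Lemma 5.2]{V}.
\item[(b)] If $H$ is a symmetric matrix and $\mathcal N$ is a $1/4$-net of the unit sphere, then $\|H\|\le2\max_{w\in\mathcal N}|w^tHw|$ \cite[Lemma 5.4]{V}.
\item[(c)] For $0<x<1$, we have $\bP(|\chi^2_n/n-1|\ge x)\le2e^{-nx^2/8}$ \cite[Chapter 2]{W}.
\end{itemize}
Set
\[
r=1-\rho_-,\qquad m=\lceil75\log(p)/r^2\rceil,\qquad k=ms.
\]
Since $m\le100\log(p)/r^2$, assumption \eqref{hyp} gives $k\le\min\{n,p\}/2$. In particular, $\binom pk\le p^{n/2}$.

\subsection{The distance from one column to a hyperplane}

\begin{lemm}\label{slab}
Let $v$ be a unit vector and $Z=|\la X_1,v\ra|$. For all $t\ge0$,
\[
1-\sqrt n\,t\le\bP(Z>t)\le e^{-\sqrt n\,t/2}.
\]
\end{lemm}

\begin{proof}
The density of $Z$ on $[0,1]$ is $f(z)=a(1-z^2)^{(n-3)/2}$, where $a$ is a normalizing constant. Thus $\bP(Z>t)\ge1-at$. Since $1-(t+z)^2\le(1-t^2)(1-z^2)$ for $t,z\ge0$, we also have, for $t\le1$,
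\begin{equation}\label{tail}
\bP(Z>t)=\int_0^{1-t}f(t+z)\,dz\le(1-t^2)^{(n-3)/2}=\frac{f(t)}a .
\end{equation}
Hence $e^{at}\,\bP(Z>t)$ is nonincreasing, and $\bP(Z>t)\le e^{-at}$. Finally, $\sqrt n/2\le a\le\sqrt n$, because $\bE Z^2=1/n$ and
\[
\bE Z^2\ge\int_0^{1/a}2t(1-at)\,dt=\frac1{3a^2},\qquad
\bE Z^2\ge(\bE Z)^2=\frac{a^2}{(n-1)^2}.\qedhere
\]
\end{proof}

\subsection{Finding $k$ columns near every hyperplane}\label{outer}

Let $t=10\sqrt n\log(p)/p$ and fix a unit vector $v$. If fewer than $k$ columns satisfy $|\la X_j,v\ra|\le t$, then some $p-k\ge p/2$ columns all violate this inequality. By Lemma \ref{slab}, this has probability at most
\[
\binom pk e^{-\sqrt n\,tp/4}\le p^{n/2}\,p^{-5n/2}=p^{-2n}.
\]
Take a union bound over a $\delta$-net of the sphere with $\delta=2/(p-1)$ and at most $p^n$ points, as provided by (a). Replacing a unit vector by its nearest net point changes each $\la X_j,v\ra$ by at most $\delta\le\sqrt n\log(p)/p$. So, with probability at least $1-p^{-n}$,
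\begin{equation}\label{A}
\#\Big\{j:\ |\la X_j,v\ra|\le11\,\frac{\sqrt n\log(p)}p\Big\}\ge k\quad\text{for every unit vector }v.
\end{equation}

\subsection{Extracting a well conditioned block from any $k$ columns}\leavevmode

\smallskip
{\bf Step 1: One block.} Fix $I$ with $|I|=s$. Then $X_I$ has the law of $GD^{-1}$, where $G$ is an $n\times s$ standard Gaussian matrix and $D$ is the diagonal matrix of its column norms. Put $H=G^tG/n-\mathrm{Id}_s$. Since $\|D\|\le\|G\|$, the inequality $\|H\|\le r$ implies
\[
\sigma_{\min}(GD^{-1})\ge\frac{\sigma_{\min}(G)}{\|G\|}\ge\sqrt{\frac{1-r}{1+r}}\ge1-r=\rho_- .
\]
For a unit vector $w$, the variable $w^tHw$ has the law of $\chi_n^2/n-1$. By (a), (b), and (c) with $x=r/2$,
\[
\bP\big(\sigma_{\min}(X_I)<\rho_-\big)\le2\cdot9^s\,e^{-r^2n/32}\le e^{3s-r^2n/32}\le e^{-r^2n/50},
\]
where the last step uses $s\le r^2n/400$, a consequence of \eqref{hyp}.

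\smallskip
{\bf Step 2: Disjoint blocks.} Cut each set $J$ of $k=ms$ indices, listed in increasing order, into $m$ blocks of size $s$. For fixed $J$, the $m$ submatrices are independent. The probability that none of the blocks belongs to $\mathcal S_{s,\rho_-}$ is therefore at most $e^{-mr^2n/50}\le p^{-3n/2}$. There are at most $p^{n/2}$ sets $J$. So, with probability at least $1-p^{-n}$,
\begin{equation}\label{B}
\text{every set of $k$ indices contains a member of }\mathcal S_{s,\rho_-}.
\end{equation}

\subsection{From the two events to the index}

With probability at least $1-2p^{-n}$, both \eqref{A} and \eqref{B} hold. For each unit vector $v$, the set in \eqref{A} then contains some $I\in\mathcal S_{s,\rho_-}$, and this $I$ satisfies $\|X_I^tv\|_\infty\le11\sqrt n\log(p)/p$. \qed

\appendix

\section{Proof of Proposition \ref{lower}}\label{app}

We apply the second moment method to the uncovered area, a standard device in random covering problems. Let $t=\sqrt n\log(p)/(50p)$, and let $V$ be the normalized area of the set of unit vectors $v$ with $\min_j|\la X_j,v\ra|>t$. If $V>0$, then $\gamma_{s,\rho_-}(X)>t$ for all $s$ and $\rho_-$. It thus suffices to prove that $\bP(V=0)\le p^{-1/12}$.

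With $Z$ as in Lemma \ref{slab}, put $\alpha=\bP(Z\le t)$. Then $\bE V=(1-\alpha)^p$ and $\alpha\le n\log(p)/(50p)\le1/4$. Let $u,v$ be uniform unit vectors, independent of each other and of $X$. Let $\theta$ be their angle, and set
\[
\beta=\bP\big(|\la X_1,u\ra|\le t,\ |\la X_1,v\ra|\le t\ \big|\ u,v\big).
\]
Since $(1-\alpha)^2\ge1/2$, Fubini's theorem gives
\[
\frac{\bE V^2}{(\bE V)^2}=\bE\Big[\Big(\frac{1-2\alpha+\beta}{(1-\alpha)^2}\Big)^p\Big]\le\bE\,e^{2p\beta}.
\]
The projection of $X_1$ on the plane spanned by $u$ and $v$ has density $\frac{n-2}{2\pi}(1-\|x\|_2^2)^{(n-4)/2}\le n/4$ on the unit disk. In that plane, the two constraints define a parallelogram of area $4t^2/\sin\theta$. Hence
\[
\beta\le\min\{\alpha,\ nt^2/\sin\theta\}.
\]

The variable $|\cos\theta|$ has the law of $Z$. By \eqref{tail}, the event $\sin\theta<p^{-1/6}$ has probability at most $p^{-(n-3)/6}\le p^{-n/12}$. Its contribution to $\bE\,e^{2p\beta}$ is at most
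\[
p^{-n/12}e^{2p\alpha}\le p^{-n/12+n/25}\le p^{-1/4}\le\tfrac12\,p^{-1/12},
\]
since $n\ge6$ and $p\ge216$. On the complementary event, the inequalities $n^2\le p^{2/3}$ and $\log(p)\le9p^{1/24}$ give
\[
2p\beta\le\frac{n^2\log^2(p)}{1250\,p^{5/6}}\le\tfrac14\,p^{-1/12},
\]
so that $e^{2p\beta}\le1+\frac12p^{-1/12}$. By Chebyshev's inequality,
\[
\bP(V=0)\le\frac{\bE V^2}{(\bE V)^2}-1\le p^{-1/12},
\]
as required. \qed

\section{The two extra conditions in Corollary \ref{cor}}\label{side}

If either condition is deleted, $\mathcal S_{s,\rho_-}$ can be empty with high probability, and the index is then infinite.

For the condition $\kappa s\le p$, take $\rho_-=\epsilon=1/2$, $C_\kappa=1$, $n=\lfloor p^2/\log^2(p)\rfloor$ and $s=p+1$. Then $K_\epsilon>0$ and \eqref{old} holds for large $p$, but $X$ has fewer than $s$ columns.

For the condition $K_\epsilon\ge0$, take $\epsilon=1/2$ and choose $C_\kappa\in(0,1)$, by continuity, so that $K_\epsilon=-1$. Then $\kappa=e^2$. For large $n$, both \eqref{old} and $\kappa s\le p$ hold with
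\[
p=n,\qquad s=\lfloor C_\kappa n/e^2\rfloor,\qquad \rho_-=1-2\log(n)/n .
\]
Distinct indices $i,j$ in a member of $\mathcal S_{s,\rho_-}$ satisfy $|\la X_i,X_j\ra|\le1-\rho_-^2\le4\log(n)/n$. Conditioning on one column of each candidate set and using Lemma \ref{slab}, we obtain
\[
\bP(\mathcal S_{s,\rho_-}\ne\emptyset)\le2^n\Big(\frac{4\log(n)}{\sqrt n}\Big)^{s-1}\longrightarrow0 .
\]

\end{document}
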